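\documentclass[10pt,a4paper]{article}
\usepackage[hscale=0.7,vscale=0.78]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{THE}{Theorem}
\newtheorem{LEM}{Lemma}
\newtheorem{PRO}{Proposition}
\theoremstyle{remark}
\newtheorem{EXA}{Example}

\newcommand{\IN}{\text{\normalfont\scshape in}}
\newcommand{\OUT}{\text{\normalfont\scshape out}}
\newcommand{\UND}{\text{\normalfont\scshape und}}
\newcommand{\ACYC}{\text{\normalfont\scshape Acyc}}
\newcommand{\NOEVEN}{\text{\normalfont\scshape Noeven}}
\newcommand{\STB}{\mathrm{stb}}
\newcommand{\PRF}{\mathrm{prf}}
\newcommand{\COM}{\mathrm{com}}
\newcommand{\SEM}{\mathrm{sem}}
\newcommand{\CA}{\mathrm{CA}}
\newcommand{\SA}{\mathrm{SA}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\AESETH}{$\forall\exists$-SETH}
\let\phi=\varphi
\let\epsilon=\varepsilon

\title{Conditionally Tight Bounds for Evaluating\\
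Acyclicity Backdoors in Abstract Argumentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study how fast the extensions of an argumentation framework can be
  computed when we are given $k$ arguments whose deletion leaves an
  acyclic framework. We obtain algorithms and conditional lower bounds
  whose exponential bases match. The bases depend on the semantics and
  on the number $s$ of extensions.

  Up to polynomial factors, the complete extensions can be listed in time
  $2^k s^{1-\log_3 2}$, and the semi-stable extensions in time $2^k s$.
  Under the Strong Exponential Time Hypothesis (SETH), the first bound
  is optimal for every exponential growth rate of $s$, and the worst
  case $4^k$ of the second bound is optimal, both even for counting.
  Thus the running time $3^k$ stated by Ordyniak and Szeider can be
  beaten for the complete semantics whenever $s$ is exponentially
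  smaller than $3^k$, while under SETH it cannot be attained for the
  semi-stable semantics. Under the stronger hypothesis \AESETH, the bound
  $2^k s$ is optimal for every exponential growth rate, already for
  credulous and skeptical acceptance.

  The exponent $1-\log_3 2\approx 0.369$ comes from an inequality for
  the fixed points of monotone maps on three-valued labelings.
\end{abstract}

\section{Introduction}

In the argumentation frameworks of \citet{Dung95}, reasoning amounts to
selecting sets of arguments, called extensions, in a directed graph of
attacks. The difficulty of this task is caused by directed cycles.
\citet{OS11} made this observation quantitative by means of
\emph{backdoors}, here sets of arguments that meet all directed cycles,
or all those of even length (see also \citealp{DOS12}). They evaluate a
backdoor of size $k$ by trying the $3^k$ ways of labeling its arguments
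as accepted, rejected or undecided, and propagating the labels. Their
Theorem~3 states that this yields the complete, preferred, semi-stable
and stable extensions in time $3^k$, up to a polynomial factor.

\citet{DKW22,DKW25} later replaced the three-valued guesses by two-valued
ones. This gives the base $2$ for the stable and preferred semantics,
which is optimal under the Strong Exponential Time Hypothesis (SETH).
The other two semantics may appear to be settled by counting: there can
be $3^k$ complete extensions, but at most $2^k$ semi-stable ones.
However, the first number says nothing about frameworks with fewer
extensions, and the second ignores the cost of recognizing which
candidates are semi-stable. In this paper we ask how far the evaluation
of a given backdoor can be improved, as a function of both its size and
the number of extensions.

\subsection{Results}

Table~\ref{tab:results} summarizes the answer. We show that $s$
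\emph{complete} extensions can be listed in time $2^k s^{1-\log_3 2}$,
up to a polynomial factor. This bound rises from $2^k$ at $s=1$ to $3^k$
at $s=3^k$. Under SETH the whole curve is optimal: for no $1<c\le 3$ can
the resulting base be lowered on frameworks with at most $c^k$ complete
extensions, even if only their number is wanted. For example, with up to
$2^k$ complete extensions the optimal base is about $2.583$.

For the \emph{semi-stable} semantics we show that, under SETH, the
optimal base for listing or counting is~$4$. Hence the running time in
Theorem~3 of \citet{OS11} is not attainable for this semantics unless
SETH fails. The last step of their proof selects the extensions of
maximal range, in time polynomial in the number of candidates. This
suffices for fixed-parameter tractability, which is unaffected, but the
quadratic cost of the step turns out to be unavoidable. Under the
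stronger hypothesis \AESETH{} of \citet{ABHS22}, the bound $2^k s$ is
optimal at every exponential growth rate of $s$, and also for credulous
and skeptical acceptance.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|l}
  semantics & time & worst case & base is optimal under\\ \hline
  stable, preferred & $2^k$ & $2^k$ & SETH\\
  complete & $2^k s^{1-\log_3 2}$ & $3^k$ & SETH (all growth rates)\\
  semi-stable & $2^k s$ & $4^k$ & SETH (worst case),\\
  & & & \AESETH{} (all growth rates)
\end{tabular}
\caption{Listing or counting $s$ extensions, given a backdoor of size
  $k$, with polynomial factors omitted. The first row is known and is
  included for comparison.}
\label{tab:results}
\end{table}

Our treatment of the complete semantics is related to the enumeration of
fixed points of monotone maps on lattices. The idea of reaching new fixed
points by perturbing known ones is used by \citet{Echenique07} and
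\citet{Mueller23}. M\"uller also hides a fixed point in an antichain, and
so shows that finding three fixed points can take about as many queries
as the width of the lattice. We use both ideas. Three-valued labelings,
however, do not form a lattice, and our results show that their width, of
order $3^k/\sqrt{k}$, is not the right bound when there are few fixed
points. The main new tool is the inequality of Lemma~\ref{lem:main}. The
hardness proofs also use the slice technique of \citet{Berkowitz82} and
the splitting of variables in the reduction of \citet{Williams05} from
satisfiability to orthogonal vectors.

\section{Preliminaries}

An \emph{argumentation framework} (AF) is a finite directed graph
$F=(X,A)$, with loops allowed. Its vertices are \emph{arguments}, and $x$
\emph{attacks} $y$ if $(x,y)\in A$. We write $F-B$ for the AF obtained by
deleting the arguments in $B$.

Let $L=\{\IN,\OUT,\UND\}$. A \emph{labeling} of a set $Y$ is an element
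of $L^Y$. An argument is \emph{decided} if its label is not $\UND$. We
write $\lambda\sqsubseteq\mu$ if $\mu$ agrees with $\lambda$ on all
arguments that $\lambda$ decides. Monotonicity of maps on labelings
refers to this order. For $\mu\in L^X$ define $\Gamma(\mu)\in L^X$ by
\[
\Gamma(\mu)(x)=
\begin{cases}
  \OUT & \text{if $\mu$ labels some attacker of $x$ with $\IN$},\\
  \IN  & \text{if $\mu$ labels all attackers of $x$ with $\OUT$},\\
  \UND & \text{otherwise}.
\end{cases}
\]
The map $\Gamma$ is monotone. A labeling $\mu$ of $X$ is
\begin{itemize}
\item \emph{complete} if $\Gamma(\mu)=\mu$;
\item \emph{preferred} if it is a $\sqsubseteq$-maximal complete
  labeling;
\item \emph{semi-stable} if it is complete and its set of undecided
  arguments is inclusion-minimal among complete labelings;
\item \emph{stable} if it is complete and decides every argument.
\end{itemize}
The map $\mu\mapsto\mu^{-1}(\IN)$ is a bijection from the labelings of
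each kind to the \emph{extensions} of that kind \citep{Caminada06}. We
therefore identify the two, and denote the four families by $\COM(F)$,
$\PRF(F)$, $\SEM(F)$ and $\STB(F)$. Every complete labeling lies below a
preferred one. So the semi-stable labelings are the preferred labelings
whose set of undecided arguments is inclusion-minimal among
\emph{preferred} labelings. Given $F$ and an argument $x$, the problems
$\CA_\sigma$ and $\SA_\sigma$ (credulous and skeptical acceptance) ask
whether $x$ is labeled $\IN$ in some member and in every member of
$\sigma(F)$, respectively.

\begin{EXA}\label{exa:af}
  Let $F$ have the arguments $1,2,3$ and the attacks $(1,2)$, $(2,1)$,
  $(2,3)$, $(3,2)$. Its complete labelings are $(\IN,\OUT,\IN)$,
  $(\OUT,\IN,\OUT)$ and $(\UND,\UND,\UND)$. The first two are preferred,
  semi-stable and stable. \qed
\end{EXA}

\subsection{Exponential-Time Hypotheses}

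Algorithms run on a random access machine and are deterministic unless
stated otherwise. The notation $O^*$ hides factors polynomial in the
input size. We use two hypotheses about CNF formulas with $N$ variables.
\begin{itemize}
\item \emph{SETH} \citep{IP01}. For every $\epsilon>0$ there is an $\ell$
  such that satisfiability of $\ell$-CNF formulas cannot be decided in
  time $O(2^{(1-\epsilon)N})$.
\item \emph{\AESETH} \citep{ABHS22}. For all $0<\alpha<1$ and
  $\epsilon>0$ there is an $\ell$ such that the following cannot be
  decided in time $O(2^{(1-\epsilon)N})$: given an $\ell$-CNF formula,
  does every assignment to its first $\lceil\alpha N\rceil$ variables
  extend to a satisfying assignment?
\end{itemize}
The second hypothesis implies the first. To refute either, it suffices to
solve the respective problem (for one $\alpha$) on arbitrary CNF formulas
in time $O^*(2^{\delta N})$ with a constant $\delta<1$.

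\subsection{Backdoors}

Following \citet{OS11}, a set $B\subseteq X$ is an
\emph{$\ACYC$-backdoor} if $F-B$ has no directed cycle, and a
\emph{$\NOEVEN$-backdoor} if $F-B$ has no directed cycle of even length.
Throughout, $B$ is part of the input and $k=|B|$. We prove the upper
bounds for $\NOEVEN$-backdoors and the lower bounds for
$\ACYC$-backdoors, so all of them apply to both kinds. They are stated in
terms of the following constants.
\[
\begin{array}{c|cccc}
  \sigma        & \STB & \PRF & \COM       & \SEM\\ \hline
  \theta_\sigma & 0    & 0    & 1-\log_3 2 & 1\\
  b_\sigma      & 2    & 2    & 3          & 2
\end{array}
\]

\section{Tractability Results}

\begin{THE}\label{the:upper}
  Let $\sigma\in\{\STB,\PRF,\COM,\SEM\}$. Given an AF $F$ and a
  $\NOEVEN$-backdoor of size~$k$, we can compute $\sigma(F)$ in time
  $O^*\bigl(2^k(1+|\sigma(F)|)^{\theta_\sigma}\bigr)$. Moreover,
  $|\sigma(F)|\le b_\sigma^k$.
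\end{THE}

The proof occupies this section and has three steps. We first describe
the complete labelings as the fixed points of a monotone map on $L^B$.
We then find the maximal fixed points, and finally descend from them to
all others. Fix $F=(X,A)$ and a $\NOEVEN$-backdoor $B$.

\subsection{Propagation}

Let $\lambda\in L^B$. Extend $\lambda$ to $X$ by $\UND$, and repeatedly
replace the labels outside $B$ by those that $\Gamma$ prescribes. As
$\Gamma$ is monotone, this sequence of labelings increases, and it
becomes constant within $|X|$ rounds. Call its limit $\lambda^*$, and put
\[
  \Phi(\lambda)=\Gamma(\lambda^*)|_B,\qquad
  \Fix=\{\lambda\in L^B \mid \Phi(\lambda)=\lambda\}.
\]
Both $\lambda\mapsto\lambda^*$ and $\Phi$ are monotone and computable in
polynomial time. The first lemma recasts the propagation method of
\citet{OS11}, with the even-cycle argument of \citet{DB01}.

\begin{LEM}\label{lem:fix}
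  The map $\lambda\mapsto\lambda^*$ is an order isomorphism from $\Fix$
  to $\COM(F)$.
\end{LEM}
\begin{proof}
  The labelings $\lambda^*$ and $\Gamma(\lambda^*)$ agree outside $B$.
  Hence $\lambda^*$ is complete if and only if $\lambda\in\Fix$. Since
  restriction to $B$ is monotone, it remains to show that
  $\mu=\lambda^*$ whenever $\mu$ is complete and $\lambda=\mu|_B$.

  Induction on the rounds gives $\lambda^*\sqsubseteq\mu$. Let
  $D\subseteq X\setminus B$ be the set of arguments decided by $\mu$ but
  not by $\lambda^*$, and let $x\in D$. If $\mu(x)=\OUT$, then $x$ has an
  attacker $y$ with $\mu(y)=\IN$, and $y\in D$ because
  $\lambda^*(x)\ne\OUT$. If $\mu(x)=\IN$, then $\mu$ labels all attackers
  of $x$ with $\OUT$, and one of them lies in $D$ because
  $\lambda^*(x)\ne\IN$. So every argument in $D$ has an attacker in $D$
  with the opposite label under $\mu$. If $D\ne\emptyset$, following
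  these attackers yields a directed cycle in $F-B$ on which the labels
  alternate. This cycle is even, a contradiction.
\end{proof}

The next construction corresponds to the down-admissible and up-complete
operations of \citet{CP11}.

\begin{LEM}\label{lem:rho}
  There is a monotone map $\rho:L^B\to\Fix$, computable with $2k$
  evaluations of $\Phi$, such that $\rho(\lambda)=\lambda$ for all
  $\lambda\in\Fix$.
\end{LEM}
\begin{proof}
  Let $\Psi(\lambda)$ be the greatest lower bound of $\lambda$ and
  $\Phi(\lambda)$. It keeps the labels on which the two agree and is
  $\UND$ elsewhere. Then $\Psi$ is monotone and
  $\Psi(\lambda)\sqsubseteq\lambda$. A chain in $L^B$ has at most $k+1$
  elements, so $\nu=\Psi^k(\lambda)$ satisfies $\Psi(\nu)=\nu$, that is,
  $\nu\sqsubseteq\Phi(\nu)$. The sequence
  $\nu,\Phi(\nu),\Phi^2(\nu),\dots$ therefore increases, and
  $\Phi^k(\nu)\in\Fix$. Take $\rho=\Phi^k\circ\Psi^k$.
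\end{proof}

\subsection{Preferred, Stable and Semi-Stable Extensions}

Let $Q=\{\IN,\OUT\}^B$, and let
$Q(\lambda)=\{\tau\in Q\mid\lambda\sqsubseteq\tau\}$.

\begin{LEM}\label{lem:max}
  The set $\Fix$ has at most $2^k$ maximal elements, and they can be
  listed in time $O^*(2^k)$.
\end{LEM}
\begin{proof}
  We claim that $\lambda\in\Fix$ is maximal if and only if
  $\rho(\tau)=\lambda$ for all $\tau\in Q(\lambda)$. For such $\tau$ we
  have $\lambda\sqsubseteq\rho(\tau)$, with equality if $\lambda$ is
  maximal. Conversely, if $\lambda'\in\Fix$ lies strictly above
  $\lambda$, then any $\tau\in Q(\lambda')\subseteq Q(\lambda)$ has
  $\lambda'\sqsubseteq\rho(\tau)$, so $\rho(\tau)\ne\lambda$. In
  particular, all maximal elements belong to $\rho(Q)$.

  For each $\tau\in Q$ compute $\lambda=\rho(\tau)$. If $\tau$ arises
  from $\lambda$ by replacing every $\UND$ with $\OUT$, scan
  $Q(\lambda)$ until a $\tau'$ with $\rho(\tau')\ne\lambda$ appears, and
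  output $\lambda$ if none does. By the claim, this lists exactly the
  maximal elements. Each $\lambda\in\rho(Q)$ causes at most one scan,
  which inspects at most $1+|Q\cap\rho^{-1}(\lambda)|$ labelings. These
  numbers sum to at most $2\cdot 2^k$.
\end{proof}

Lemmas~\ref{lem:fix} and~\ref{lem:max} give $\PRF(F)$, and hence
$\STB(F)$, in time $O^*(2^k)$. To obtain $\SEM(F)$, process the preferred
labelings in order of increasing number of undecided arguments. Keep a
labeling unless its undecided set properly contains that of a labeling
already kept. Every labeling that is not semi-stable is excluded by a
semi-stable one that precedes it, so exactly $\SEM(F)$ is kept. This
takes at most $2^k|\SEM(F)|$ comparisons, and proves
Theorem~\ref{the:upper} for $\sigma\ne\COM$.

\subsection{Complete Extensions}

Let $\lambda\in\Fix$. For a set $E$ of arguments decided by $\lambda$,
let $\lambda-E$ be the labeling obtained by changing the labels in $E$ to
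$\UND$. We call $E$ \emph{recoverable} for $\lambda$ if
$\rho(\lambda-E)=\lambda$, and we write $\EE_\lambda$ for the family of
these sets. It contains $\emptyset$. It is also closed under taking
subsets, since $E'\subseteq E$ implies
$\rho(\lambda-E)\sqsubseteq\rho(\lambda-E')\sqsubseteq\lambda$.

\begin{LEM}\label{lem:search}
  The set $\Fix$ can be listed in time
  $O^*\bigl(2^k+\sum_{\lambda\in\Fix}|\EE_\lambda|\bigr)$.
\end{LEM}
\begin{proof}
  We keep a dictionary of fixed points, initially the maximal ones, and
  process each entry $\lambda$ once. Starting from $\emptyset$, we
  traverse $\EE_\lambda$ as follows. For each visited set $E$ and each
  $x\notin E$ decided by $\lambda$, compute
  $\kappa=\rho(\lambda-(E\cup\{x\}))$. If $\kappa=\lambda$, visit
  $E\cup\{x\}$ unless it has been visited before. Otherwise insert
  $\kappa$ into the dictionary. As $\EE_\lambda$ is closed under subsets,
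  all its members are visited. With balanced search trees this takes time
  $O^*(|\EE_\lambda|)$.

  Suppose that some fixed point is missed, and let $\kappa$ be maximal
  among the missed ones. It is not maximal in $\Fix$, so we can choose
  $\lambda$ minimal among the fixed points strictly above $\kappa$. Then
  $\lambda$ is processed. Pass from $\lambda$ to $\kappa$ by changing one
  label at a time to $\UND$. Each labeling $\nu$ on the way satisfies
  $\kappa\sqsubseteq\rho(\nu)\sqsubseteq\lambda$, so
  $\rho(\nu)\in\{\kappa,\lambda\}$. The value is $\lambda$ at the start
  and $\kappa$ at the end. The first step at which it changes is examined
  when $\lambda$ is processed. Thus $\kappa$ is inserted, a
  contradiction.
\end{proof}

A single fixed point can have almost $2^k$ recoverable sets. We show that
not many fixed points can have that many at once. The following auxiliary
fact is a special case of a standard comparison between product measures
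of monotone events \citep[Theorem~2.38]{Grimmett99}. We include a proof.
Put $\eta=\log_2(3/2)$, so that $1+\eta=\log_2 3$.

\begin{LEM}\label{lem:down}
  If a family $\EE$ of subsets of a finite set is closed under taking
  subsets, then $\sum_{E\in\EE}2^{-|E|}\ge|\EE|^\eta$.
\end{LEM}
\begin{proof}
  We use induction on the size of the ground set. The claim is clear if
  the family or the ground set is empty. Otherwise pick an element $x$
  and let
  \[
    \EE_0=\{E\in\EE\mid x\notin E\},\qquad
    \EE_1=\{E\setminus\{x\}\mid x\in E\in\EE\}.
  \]
  Both families are closed under subsets, and $\EE_1\subseteq\EE_0$. Let
  $n_0=|\EE_0|>0$ and $n_1=|\EE_1|$. By induction the sum is at least
  $n_0^\eta+n_1^\eta/2$. The function $g(t)=(1+t^{1/\eta})^\eta$ is convex
  on $[0,1]$, being the $(1/\eta)$-norm of the vector $(1,t)$. Since
  $g(0)=1$ and $g(1)=3/2$, we have $g(t)\le1+t/2$. Substituting
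  $t=(n_1/n_0)^\eta$ gives $(n_0+n_1)^\eta\le n_0^\eta+n_1^\eta/2$.
\end{proof}

\begin{LEM}\label{lem:main}
  $\displaystyle\sum_{\lambda\in\Fix}|\EE_\lambda|^{\log_2 3}\le 3^k$.
\end{LEM}
\begin{proof}
  Write $u(\nu)$ for the number of undecided arguments of $\nu\in L^B$.
  For every $\kappa\in L^B$,
  \begin{equation}\label{eq:weight}
    \sum_{\nu\sqsubseteq\kappa}2^{-u(\nu)}
    =2^{-u(\kappa)}(3/2)^{k-u(\kappa)}\le(3/2)^k .
  \end{equation}
  For $\lambda\in\Fix$ and $\tau\in Q$, let $\Delta(\lambda,\tau)$ be the
  set of arguments that $\lambda$ decides and on which $\tau$ differs
  from $\lambda$. Put
  $R_\lambda=\{\tau\in Q\mid\Delta(\lambda,\tau)\in\EE_\lambda\}$. The
  set $\Delta(\lambda,\tau)$ determines $\tau$ on the arguments decided
  by $\lambda$ and leaves it free elsewhere. Hence
  \begin{equation}\label{eq:region}
    |R_\lambda|=2^{u(\lambda)}|\EE_\lambda| .
  \end{equation}

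  Fix $\tau\in Q$. If $\tau\in R_\lambda$, then applying $\rho$ to
  $\lambda-\Delta(\lambda,\tau)\sqsubseteq\tau$ gives
  $\lambda\sqsubseteq\rho(\tau)$. Consider all pairs $(\lambda,E)$ with
  $\tau\in R_\lambda$ and $E\in\EE_\lambda$. Their labelings $\lambda-E$
  all lie below $\rho(\tau)$. They are pairwise distinct, because
  $\lambda-E$ determines first $\lambda=\rho(\lambda-E)$ and then $E$. By
  \eqref{eq:weight},
  \[
    \sum_{\lambda:\ \tau\in R_\lambda}\ \sum_{E\in\EE_\lambda}
    2^{-u(\lambda)-|E|}\le(3/2)^k .
  \]
  Summing over the $2^k$ choices of $\tau$ and using \eqref{eq:region},
  we obtain
  \[
    \sum_{\lambda\in\Fix}|\EE_\lambda|\sum_{E\in\EE_\lambda}2^{-|E|}
    \le 3^k .
  \]
  By Lemma~\ref{lem:down}, the term of $\lambda$ is at least
  $|\EE_\lambda|^{1+\eta}$.
\end{proof}

Let $s=|\COM(F)|=|\Fix|\le3^k$. H\"older's inequality and
Lemma~\ref{lem:main} give
\[
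  \sum_{\lambda\in\Fix}|\EE_\lambda|
  \le s^{1-\log_3 2}
  \Bigl(\sum_{\lambda\in\Fix}|\EE_\lambda|^{\log_2 3}\Bigr)^{\log_3 2}
  \le 2^k s^{1-\log_3 2}.
\]
With Lemmas~\ref{lem:fix} and~\ref{lem:search}, this completes the proof
of Theorem~\ref{the:upper}.

\begin{EXA}
  Take the AF of Example~\ref{exa:af} with $B=\{1,3\}$. The map $\Phi$
  returns $(\IN,\IN)$ if one of the two labels is $\IN$, returns
  $(\OUT,\OUT)$ if both are $\OUT$, and returns $(\UND,\UND)$ otherwise.
  The recoverable sets of $(\IN,\IN)$ are $\emptyset$, $\{1\}$ and
  $\{3\}$. For the other two fixed points only $\emptyset$ is
  recoverable. The sum in Lemma~\ref{lem:main} is
  $3^{\log_2 3}+1+1\approx7.7$, against the bound~$9$. \qed
\end{EXA}

\section{Hardness Results}

On inputs with at most $c^k$ extensions, Theorem~\ref{the:upper} gives
the running time $O^*((2c^{\theta_\sigma})^k)$. We now show that,
conditionally, this base cannot be lowered. In both theorems the input
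contains an AF $F$ and an $\ACYC$-backdoor of size $k$. An algorithm must
be correct on all inputs, but the time bound is required only on the
inputs indicated.

\begin{THE}\label{the:count}
  Let $\sigma\in\{\STB,\PRF,\COM,\SEM\}$, $1<c\le b_\sigma$ and
  $1\le d<2c^{\theta_\sigma}$. Assume SETH, and in the case that
  $\sigma=\SEM$ and $c<2$ assume \AESETH. Then no algorithm that computes
  $|\sigma(F)|$ runs in time $O^*(d^k)$ on all inputs with
  $|\sigma(F)|\le c^k$.
\end{THE}

\begin{THE}\label{the:accept}
  Let $1<c\le2$ and $1\le d<2c$, and assume \AESETH. Then no algorithm
  for $\CA_\SEM$ or for $\SA_\SEM$ runs in time $O^*(d^k)$ on all inputs
  with $|\SEM(F)|\le c^k$.
\end{THE}

The choice $c=b_\sigma$ imposes no restriction on the input and yields
the worst-case bases in Table~\ref{tab:results}. In the proofs we may
increase $d$ slightly and so assume that it is rational. To run an
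algorithm \emph{with a clock} means to stop it when it exceeds its
assumed time bound. If this happens, the input has more than $c^k$
extensions.

\subsection{Circuits and Probes}

A \emph{monotone circuit} has AND and OR gates of arbitrary fan-in. Gates
of fan-in $0$ provide the constants. Suppose that the inputs of such a
circuit are arguments. We \emph{attach} the circuit by making every gate
$g$ a new argument and adding the following.
\begin{itemize}
\item If $g$ is an OR gate, one new argument that attacks $g$ and is
  attacked by all children of $g$.
\item If $g$ is an AND gate, for every child one new argument that
  attacks $g$ and is attacked by that child.
\end{itemize}
The gates and the added arguments are called \emph{internal}. They will
receive no further attacks, and they induce an acyclic AF. So each
labeling of the inputs has a unique extension to the internal arguments
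that satisfies $\mu(x)=\Gamma(\mu)(x)$ on them. In this extension an OR
gate is $\IN$ exactly if some child is $\IN$, and an AND gate is $\IN$
exactly if all children are $\IN$. Thus the circuit is evaluated
correctly when $\IN$ is read as $1$ and both other labels are read
as~$0$. If all inputs are decided, then so are all internal arguments, by
induction along a topological order.

We also use an argument $\omega$ whose only attacker is $\omega$ itself.
It is $\UND$ in every complete labeling. A \emph{probe} for a gate $g$ is
a new argument whose attackers are $g$ and $\omega$. In a complete
labeling, the probe is $\OUT$ if $g$ evaluates to $1$, and $\UND$
otherwise.

\subsection{Complete Extensions}

We hide a search space of size about $3^m2^r$ in an AF that has only
$2\cdot3^m$ complete extensions when the search is unsuccessful. Let
$V_m=\{00,01,10\}^m\subseteq\{0,1\}^{2m}$, and write $|v|$ for the number
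of ones in a bit vector $v$. For $0\le i\le m$ and $0<j<r$ define the
\emph{slice}
\[
  S_{ij}=\{(v,w)\in V_m\times\{0,1\}^r\mid |v|=i,\ |w|=j\}.
\]
For a monotone Boolean function $G(v,w)$ and $1\le t\le r$ put
\begin{equation}\label{eq:out}
\begin{split}
  o_t(v,w)={}&[\,|w|>j\,]\ \vee\
   \bigl([\,|w|\ge j\,]\wedge[\,|v|>i\,]\bigr)\\
  &\vee\ \bigl(w_t\wedge[\,|w|\ge j\,]\wedge[\,|v|\ge i\,]
   \wedge G(v,w)\bigr),
\end{split}
\end{equation}
where brackets denote truth values. The map $o=(o_1,\dots,o_r)$ is
monotone.

\begin{LEM}\label{lem:slice}
  Outside $S_{ij}$, the values of $o$ on $V_m\times\{0,1\}^r$ do not
  depend on $G$. The solutions of $o(v,w)=w$ in $V_m\times\{0,1\}^r$ are
  the $2\cdot3^m$ pairs with $w\in\{0^r,1^r\}$ and the pairs in $S_{ij}$
  on which $G$ is $1$.
\end{LEM}
\begin{proof}
  If $|w|>j$, or if $|w|=j$ and $|v|>i$, then $o(v,w)=1^r$. If $|w|<j$,
  or if $|w|=j$ and $|v|<i$, then $o(v,w)=0^r$. On $S_{ij}$ we have
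  $o(v,w)=w$ if $G(v,w)=1$, and $o(v,w)=0^r$ otherwise. The statement
  follows because $0<j<r$.
\end{proof}

\begin{LEM}\label{lem:com}
  Given $m,r,i,j$ as above and a Boolean circuit $C(v,w)$, we can
  construct in time polynomial in $m+r+|C|$ an AF $F_{ij}$ and an
  $\ACYC$-backdoor of size $m+r+1$ such that
  \[
    |\COM(F_{ij})|=2\cdot3^m+|\{(v,w)\in S_{ij}\mid C(v,w)=1\}| .
  \]
\end{LEM}
\begin{proof}
  Threshold functions have monotone circuits of polynomial size, by the
  recursion
  \[
   [z_1+\dots+z_n\ge h]=[z_1+\dots+z_{n-1}\ge h]\vee
   \bigl(z_n\wedge[z_1+\dots+z_{n-1}\ge h-1]\bigr).
  \]
  Following \citet{Berkowitz82}, push the negations of $C$ to its inputs.
  Then replace $\neg v_t$ by $[\sum_{t'\ne t}v_{t'}\ge i]$, and
  $\neg w_t$ by $[\sum_{t'\ne t}w_{t'}\ge j]$. These replacements are
  exact on $S_{ij}$. We obtain a monotone circuit $G$ that agrees with
  $C$ on $S_{ij}$, and by \eqref{eq:out} a monotone circuit for~$o$.

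  Take $m$ pairs of mutually attacking arguments $x_t,\bar x_t$, further
  arguments $y_1,\dots,y_r$, and $\omega$. Attach the circuit for $o$,
  using $x_1,\bar x_1,\dots,x_m,\bar x_m$ as the inputs $v$ and
  $y_1,\dots,y_r$ as the inputs $w$. For each $t\le r$ add a probe for
  the output gate $o_t$, and let it attack $y_t$. This defines $F_{ij}$.
  The set $\{x_1,\dots,x_m,y_1,\dots,y_r,\omega\}$ is an
  $\ACYC$-backdoor: after its deletion, all attacks lead from the
  $\bar x_t$ through the circuit to the probes.

  In a complete labeling each pair $(x_t,\bar x_t)$ is labeled
  $(\UND,\UND)$, $(\OUT,\IN)$ or $(\IN,\OUT)$, and these choices
  correspond to the vectors $v\in V_m$. The only attacker of $y_t$ is its
  probe. So $y_t$ is $\IN$ if $o_t$ evaluates to $1$, and $\UND$
  otherwise. The labels of the $y_t$ therefore correspond to a vector
  $w$ with $o(v,w)=w$, and $(v,w)$ determines all remaining labels.
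  Conversely, given a solution $(v,w)$, label the inputs in this way,
  label $\omega$ with $\UND$, and label the internal arguments and probes
  according to $\Gamma$. The result is complete, the condition at $y_t$
  being $o_t(v,w)=w_t$. Now apply Lemma~\ref{lem:slice}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:count} for $\sigma=\COM$]
  Suppose that such an algorithm exists. Since $3^{\theta_\COM}=3/2$, we
  can choose a rational $0<\gamma<1$ with
  \[
    3^\gamma\le c\quad\text{and}\quad
    d<D:=2(3/2)^\gamma=3^\gamma2^{1-\gamma}.
  \]
  For an integer $k$ put $m=\lfloor\gamma k\rfloor-1$ and $r=k-m-1$. Then
  $3^m2^{r-2}=\Theta(D^k)$. Given a CNF formula $\phi$ with $N$
  variables, take the least $k$ with $m\ge1$, $r\ge3$ and
  $3^m2^{r-2}\ge2^N$. Then $D^k=O(2^N)$ and $k=O(N)$.

  Let $C(v,w)$ be a polynomial-size circuit that acts as follows on
  $V_m\times\{0,1\}^r$. It reads $v$ as $m$ ternary digits and
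  $w_1,\dots,w_{r-2}$ as binary digits of a mixed-radix number below
  $3^m2^{r-2}$, and it evaluates $\phi$ on the lowest $N$ bits of this
  number. Every assignment arises in this way. As $C$ ignores the last
  two bits of $w$, every assignment arises with $0<|w|<r$.

  Construct the $O(k^2)$ frameworks $F_{ij}$ of Lemma~\ref{lem:com}, each
  with a backdoor of size $k$. If $\phi$ is unsatisfiable, each has
  exactly $2\cdot3^m\le3^{\gamma k}\le c^k$ complete extensions. If
  $\phi$ is satisfiable, one of them has more than $2\cdot3^m$. Run the
  algorithm on each with a clock. Then $\phi$ is unsatisfiable if and
  only if all runs finish and return $2\cdot3^m$. The total time is
  $O^*(d^k)=O^*(2^{N\log d/\log D})$, contradicting SETH.
\end{proof}

\subsection{Semi-Stable Extensions}

Here the same backdoor arguments encode two different groups of
variables. The two groups meet only when the undecided sets of two
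labelings are compared.

Let $\phi$ be a CNF formula with variables $a_1,\dots,a_q$ and
$e_1,\dots,e_p$, where $q\ge1$ and $p\le q$. An assignment
$a\in\{0,1\}^q$ is \emph{bad} if there is no $e\in\{0,1\}^p$ such that
$(a,e)$ satisfies $\phi$.

\begin{LEM}\label{lem:sem}
  From $\phi$ we can construct in polynomial time an AF $F$ with
  arguments $s_\forall,s_\exists$ and an $\ACYC$-backdoor of size $q+2$,
  such that $\SEM(F)$ consists of
  \begin{itemize}
  \item $2^p$ labelings in which $s_\exists$ is $\IN$ and $s_\forall$ is
    $\OUT$, and
  \item one labeling for each bad assignment, in which $s_\forall$ is
    $\IN$ and $s_\exists$ is $\OUT$.
  \end{itemize}
\end{LEM}
\begin{proof}
  The \emph{core} of $F$ consists of $\omega$, the mutually attacking
  pair $s_\exists,s_\forall$, and $q$ mutually attacking pairs
  $x_i,\bar x_i$. In addition, $s_\exists$ attacks $x_i$ for all $i>p$.
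  For each of the following monotone formulas we attach a circuit and add
  a probe for its output gate.
  \begin{enumerate}
  \item[(P1)] $s_\exists\vee z$, for every
    $z\in\{x_1,\bar x_1,\dots,x_q,\bar x_q\}$.
  \item[(P2)] $s_\exists\wedge z$, for every such $z$.
  \item[(P3)] For every clause $K$ of $\phi$, the formula
  \[
    \Bigl(s_\forall\wedge\bigwedge_{a_i\in K}\bar x_i\wedge
      \bigwedge_{\neg a_i\in K}x_i\Bigr)\ \vee\
    \Bigl(s_\exists\wedge\Bigl(\bigvee_{e_i\in K}x_i\vee
      \bigvee_{\neg e_i\in K}\bar x_i\Bigr)\Bigr).
  \]
  \end{enumerate}
  The probes attack nothing. The only directed cycles are the mutual
  attacks and the loop at $\omega$, so
  $\{x_1,\dots,x_q,s_\forall,\omega\}$ is an $\ACYC$-backdoor.

  We first determine $\PRF(F)$. The core has no attacker outside itself,
  and the rest of $F$ is acyclic. So each complete labeling of the core
  extends uniquely to one of $F$, and the extension is monotone because
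  $\Gamma$ is. In a complete labeling of the core, each of the pairs
  $(s_\exists,s_\forall)$ and $(x_i,\bar x_i)$ is labeled $(\IN,\OUT)$,
  $(\OUT,\IN)$ or $(\UND,\UND)$, since its second member is attacked only
  by its first. For $i>p$ there are two further constraints: $x_i$ can be
  $\IN$ only if $s_\exists$ is $\OUT$, and it must be $\OUT$ if
  $s_\exists$ is $\IN$. These conditions, with $\omega$ undecided, are
  also sufficient. They are preserved if all undecided pairs are changed
  to $(\OUT,\IN)$. Hence the preferred labelings are the complete
  labelings that decide all pairs, namely
  \begin{itemize}
  \item $\mu_a$ for $a\in\{0,1\}^q$, where $s_\forall$ is $\IN$, and
    $x_i$ is $\IN$ exactly if $a_i=1$;
  \item $\nu_e$ for $e\in\{0,1\}^p$, where $s_\exists$ is $\IN$, and
    $x_i$ is $\IN$ exactly if $i\le p$ and $e_i=1$.
  \end{itemize}

  A preferred labeling $\mu$ decides all internal arguments. It leaves
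  undecided just $\omega$ and the probes whose formulas are false. Let
  $T(\mu)$ be the set of probes whose formulas are true. Then $\mu$ is
  semi-stable exactly if $T(\mu)$ is inclusion-maximal among preferred
  labelings.

  The set $T(\nu_e)$ contains probes of type (P2), and no $T(\mu_a)$
  does. The probes of this type also show that
  $T(\nu_e)\not\subseteq T(\nu_{e'})$ for $e\ne e'$. So every $\nu_e$ is
  semi-stable. The probes of type (P1) show that
  $T(\mu_a)\not\subseteq T(\mu_{a'})$ for $a\ne a'$.

  It remains to compare $T(\mu_a)$ with $T(\nu_e)$. The latter contains
  all probes of type (P1), and the former contains none of type (P2). The
  probe of a clause $K$ lies in $T(\mu_a)$ exactly if $a$ satisfies no
  literal of $K$. It lies in $T(\nu_e)$ exactly if $e$ satisfies some
  literal of $K$. Therefore $T(\mu_a)\subseteq T(\nu_e)$ if and only if
  $(a,e)$ satisfies $\phi$, and the inclusion is then proper by (P2). So
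  $\mu_a$ is semi-stable if and only if $a$ is bad.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:count} for $\sigma=\SEM$, and of
  Theorem~\ref{the:accept}]
  First let $c=2$ and assume SETH. Split the $N$ variables of a CNF
  formula into groups of sizes $q=\lceil N/2\rceil$ and $p=N-q$. By
  Lemma~\ref{lem:sem}, the formula is unsatisfiable exactly if
  $|\SEM(F)|=2^p+2^q$. We have $k=q+2$ and $|\SEM(F)|\le2^k$. So a
  counting algorithm with $d<4$ decides satisfiability in time
  $O^*(d^{N/2})$, a contradiction.

  Now let $1<c\le2$ and assume \AESETH. Choose a rational $0<\gamma\le1$
  with $2^\gamma\le c$ and $d<2^{1+\gamma}$, and put
  $\alpha=1/(1+\gamma)$. Given a CNF formula with $N$ variables, apply
  Lemma~\ref{lem:sem} with the first $q=\lceil\alpha N\rceil$ variables
  as $a_1,\dots,a_q$. Then $p\le(1-\alpha)N\le\gamma q$. By the lemma,
  each of the following is equivalent to the absence of a bad assignment:
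  \begin{itemize}
  \item $|\SEM(F)|=2^p$;
  \item $s_\forall$ is not credulously accepted;
  \item $s_\exists$ is skeptically accepted.
  \end{itemize}
  When they hold, $|\SEM(F)|\le2^{\gamma q}\le c^k$. Run the assumed
  algorithm for counting, for $\CA_\SEM$ or for $\SA_\SEM$ with a clock.
  There is no bad assignment if and only if the run finishes and confirms
  the corresponding statement. This takes time $O^*(d^{\alpha N})$, and
  $d^\alpha<2$, contradicting \AESETH.
\end{proof}

The loop at $\omega$ is the only odd cycle in this construction. In an AF
without odd cycles every preferred extension is stable \citep{Dung95}, so
$\SEM(F)$ can be computed in time $O^*(2^k)$. Under SETH, a single odd
cycle thus raises the optimal base from $2$ to $4$.

\subsection{Stable and Preferred Extensions}

For completeness we derive the remaining cases from a familiar variant of
the reduction of \citet{DT96}.

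\begin{proof}[Proof of Theorem~\ref{the:count} for
  $\sigma\in\{\STB,\PRF\}$]
  Let $\phi$ be a CNF formula without empty clauses over $N$ variables,
  one of which occurs in no clause. Take a mutually attacking pair of
  literals for each variable, an argument for each clause, and arguments
  $g$ and $h$. Each clause is attacked by its literals and attacks $g$.
  The argument $g$ attacks $h$, and $h$ attacks itself and all literals.
  The positive literals and $h$ form an $\ACYC$-backdoor of size $N+1$.

  The true literals of a satisfying assignment form, together with $g$, a
  stable extension. So a satisfiable $\phi$ gives $|\sigma(F)|\ge2$.
  Conversely, consider a complete labeling in which some argument is
  $\IN$. This argument is not $h$. If a clause is $\IN$, then one of its
  literals is $\OUT$, so the opposite literal is $\IN$. If a literal is
  $\IN$, then $h$ is $\OUT$, so $g$ is $\IN$. If $g$ is $\IN$, then every
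  clause contains a literal that is $\IN$. These literals are consistent,
  so $\phi$ is satisfiable. An unsatisfiable $\phi$ therefore gives
  $|\sigma(F)|\le1\le c^k$. Running an algorithm with $d<2$ with a clock
  contradicts SETH.
\end{proof}

\section{Comparison with other Hypotheses}

We add two observations on the assumptions used above. First,
Lemmas~\ref{lem:rho}--\ref{lem:main} use nothing about $\Phi$ except
monotonicity. They show that the $s$ fixed points of \emph{any} monotone
map on $L^k$ can be listed with $2^ks^{1-\log_3 2}k^{O(1)}$ evaluations.
In this black-box setting the lower bound needs no hypothesis.

\begin{PRO}
  Let $0\le m\le k-2$ and $s=2\cdot3^m$. Every deterministic algorithm
  that counts the fixed points of a monotone map on $L^k$, given as an
  oracle, makes $\Omega(2^ks^{1-\log_3 2}/k^2)$ queries on some map with
  exactly $s$ fixed points.
\end{PRO}
\begin{proof}
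  Put $r=k-m$. The at most $k^2$ slices contain $3^m(2^r-2)$ pairs in
  total. So some slice $S_{ij}$ has size $\Omega(3^m2^r/k^2)$, which is
  the claimed bound. For $T\subseteq S_{ij}$ let $G(v,w)=1$ exactly if
  $(v,w)$ is coordinatewise at least some member of $T$. This function is
  monotone, and on $S_{ij}$ it is the indicator function of $T$.

  Encode the first $m$ labels of $\lambda\in L^k$ by $v\in V_m$, with
  $00$ for $\UND$. Let $w$ indicate which of the last $r$ labels are
  $\IN$. Let $\Phi_T(\lambda)$ keep the first $m$ labels, and let its
  label at position $m+t$ be $\IN$ if $o_t(v,w)=1$ and $\UND$ otherwise.
  Then $\Phi_T$ is monotone. By Lemma~\ref{lem:slice} it has $s+|T|$
  fixed points, and it differs from $\Phi_\emptyset$ only on labelings
  with $(v,w)\in T$. To distinguish $\Phi_\emptyset$ from all $\Phi_T$
  with $|T|=1$, the algorithm must make at least $|S_{ij}|$ queries on
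  $\Phi_\emptyset$.
\end{proof}

Second, there is an obstacle to proving Theorem~\ref{the:accept} from
SETH alone.

\begin{PRO}
  Given a $\NOEVEN$-backdoor of size $k$, the problems $\CA_\SEM$ and
  $\SA_\SEM$ and their complements can be solved in nondeterministic time
  $O^*(2^k)$.
\end{PRO}
\begin{proof}
  Compute $\PRF(F)$. Each of the four problems asks whether some member,
  or whether no member, of an easily computed subset
  $P\subseteq\PRF(F)$ is semi-stable. In the first case, guess the member
  and compare it with all preferred labelings. In the second case, guess
  for each member of $P$ a preferred labeling whose undecided set is a
  proper subset of its own.
\end{proof}

The nondeterministic version of SETH \citep{CGIMPS16} asserts the lower
bound of SETH even for nondeterministic algorithms that certify
unsatisfiability. Consider a deterministic fine-grained reduction that
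turns an $O^*(d^k)$ algorithm for semi-stable acceptance, for some $d>2$,
into a refutation of SETH. Answering its queries by the proposition would
refute the nondeterministic version. \citet{ABHS22} introduced \AESETH{}
to deal with the same kind of obstacle.

\section{Conclusion}

We have determined, under SETH, the optimal worst-case bases for listing
extensions from a given acyclic or noeven backdoor: $2$ for the stable
and preferred semantics, $3$ for the complete semantics, and $4$ for the
semi-stable semantics. The number of extensions enters the running time
with the exponents $0$, $1-\log_3 2$ and $1$, respectively. The
dependence for the complete semantics is optimal at every exponential
growth rate under SETH, and that for the semi-stable semantics under
\AESETH.

Our bounds concern evaluation and do not include the cost of finding a
backdoor. The algorithm for complete extensions stores all extensions it
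has found, and we do not know whether its running time can be achieved in
polynomial space. We also leave open whether the same bound holds for
backdoors into every fully tractable class in the sense of \citet{OS11}.

\end{document}
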